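\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathrm U}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\mathrm i}
\newcommand{\bigO}{\mathcal O}
\newcommand{\obs}{\mathrm{Obs}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}

\title{Classical shadows for subpopulations\\ chosen after the measurement}
\author{Claude}
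\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do the sample savings of joint-measurement classical shadows survive if the analyst decides only afterwards which of the measured systems to average over? We study this question for the populations of Grier, Liu, and Mahajan: $n$ qudits, each in one of $r$ unknown orthonormal states. A query names a subset of the qudits and a bounded observable of squared Frobenius norm at most $B$. For $r\ge2$ and any sufficiently small constant accuracy, we prove that the optimal population size is
\[
\Theta\big(\min\{B,\ \sqrt{rB}+r^{4/3}B^{1/3}\}\big).
\]
Up to rank $B^{1/5}$, late selection therefore costs no more than ordinary classical shadows. From rank $B^{1/2}$ on, it removes the whole advantage of joint measurements.

The protocol compresses all the qudits to dimension $r$ and then gives each one its own shadow. The lower bound holds for arbitrary joint measurements. It rotates the observable inside the span of the population and compares two estimates of the second derivative of the expected answer.
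\end{abstract}

\section{Introduction}

Suppose an experiment produces $n$ quantum systems that must be measured today. Tomorrow someone will name an observable $O$ and a subset $S$ of the systems, and ask how much the members of $S$ contribute to the average value of $O$. The subset might consist of the runs in which a distant detector clicked, or of those that pass a calibration check carried out later. How large must $n$ be for the stored classical data to answer such a query?

Measuring one system at a time gives a simple solution. The classical shadows of Huang, Kueng, and Preskill \cite{HKP} attach an independent unbiased snapshot to each system, so we can add up the snapshots in $S$. If $\tr(O^2)\le B$, then $\bigO(B/\eps^2)$ systems suffice for accuracy $\eps$.

When there is no selection, joint measurements do much better. Grier, Pashayan, and Schaeffer \cite{GPS} showed this for pure states. Grier, Liu, and Mahajan \cite{GLM} extended it to rank $r$ by introducing \emph{population classical shadows}, in which every system is in one of $r$ unknown orthonormal states. They estimate averages over the whole population from $\bigO(\sqrt{rB}/\eps^2)$ systems. For identical copies of a rank-$r$ state, the optimal bound is now known to be
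\[
\Theta\big(\min\{\sqrt{rB}/\eps,\ B^{2/3}/\eps^{4/3}\}+1/\eps^2\big).
\]
The upper bound is due to Pelecanos, Spilecki, and Wright \cite{PSW} (see also \cite{PSTW}), and the lower bound to Svetlichnyy \cite{Sve}.

These joint protocols forget which system was which. The pre-processing step of \cite{GLM}, for instance, discards the permutation register of the Schur basis, because the population average does not depend on it. The average over a subset does depend on it. This suggests a question: is forgetting the identities of the systems the price of the joint-measurement advantage? To our knowledge it has not been studied, and the single-copy bound was the best available for subsets chosen after the measurement. Our main result determines the dependence on $r$ and $B$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that for every fixed $\eps\in(0,\eps_0]$, all $2\le r\le d$, and all $1\le B\le d$, the sample complexity of the subpopulation shadows task\footnote{The task is stated formally in Definition~\ref{def:task}. When $r=1$ all members are equal and selection plays no role.} in dimension $d$ is
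\[
\Theta\big(\min\{B,\ \sqrt{rB}+r^{4/3}B^{1/3}\}\big).
\]
\end{theorem}

Table~\ref{tab} shows the three regimes. At low rank, one measurement serves every subpopulation at the optimal cost of an ordinary shadow. At intermediate rank, late selection has a polynomial cost, but joint measurements still help. Once $r\ge\sqrt B$, single-copy measurements are optimal, although joint measurements save a polynomial factor at $r=\sqrt B$ if $S$ is known in advance.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & $r\le B^{1/5}$ & $B^{1/5}\le r\le B^{1/2}$ & $r\ge B^{1/2}$\\\hline
Identical copies \cite{PSW,Sve} & $\Theta(\sqrt{rB})$ & $\Theta(\min\{\sqrt{rB},B^{2/3}\})$ & $\Theta(B^{2/3})$\\\hline
Whole population \cite{GLM} & $\bigO(\sqrt{rB})$ & $\bigO(\sqrt{rB})$ & $\bigO(\sqrt{rB})$\\\hline
Late selection, 1-copy \cite{HKP} & $\bigO(B)$ & $\bigO(B)$ & $\bigO(B)$\\\hline
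Late selection, joint [Thm.~\ref{thm:main}] & $\Theta(\sqrt{rB})$ & $\Theta(r^{4/3}B^{1/3})$ & $\Theta(B)$\\\hline
\end{tabular}
\caption{Number of systems needed for one query at small constant accuracy.}
\label{tab}
\end{table}

Theorem~\ref{thm:main} remains true when the members are arbitrary mixed states supported on a common unknown $r$-dimensional subspace (Note~\ref{note:mixed}). A list of $M$ queries can be answered at an extra factor of $\bigO(\log M)$ (Note~\ref{note:many}).

\subsection{Proof overview and technical contributions}

Write $\ket{\psi_1},\dots,\ket{\psi_n}$ for the members of the population. We prove the two halves of Theorem~\ref{thm:main} separately, each with an explicit dependence on the accuracy.

\paragraph{A Shadow for Every Member}
The population lies in an $r$-dimensional subspace, but $n$ is in general far too small to learn that subspace. We instead apply one joint measurement whose outcome is a linear map from $\C^d$ to $\C^r$, and which leaves behind $n$ systems of dimension $r$ in their original order. We then take a single-copy shadow of each small system and lift it back to $\C^d$.

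Compression of this kind is related to the random purification channel \cite{TWZ,PSTW} and to the random dimension reduction of Lowe and Tan \cite{LT}, which preserves the properties of non-identical states that are invariant under a common isometry. Our queries are not invariant, so we also need a classical record that links the two spaces.

\paragraph{Two Random Matrices}
The obvious choice of map is $G^\dagger$ for a $d\times r$ Gaussian matrix $G$. Normalizing the resulting measurement distorts each member by an operator that involves all the others. We correct most of this distortion by using $H^{1/2}G^\dagger$, where $H$ is an $r\times r$ Wishart matrix with $t$ degrees of freedom. The average bias is then $\bigO(rt/n)$, and the single-copy shadows contribute about $r^2B/(nt^2)$ to the mean squared error. Taking $t\approx(rB)^{1/3}$ gives the following.

\begin{theorem}\label{thm:upper}
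Let $r^2\le B$. There is a measurement that outputs Hermitian matrices $\hat\rho_1,\dots,\hat\rho_n$ such that for every population with at most $r$ symbols, every $S\subseteq[n]$, and every $O$ with $\|O\|_\infty\le1$ and $\tr(O^2)\le B$,
\[
\E\bigg[\Big(\frac1n\sum_{i\in S}\big(\tr(O\hat\rho_i)-\bra{\psi_i}O\ket{\psi_i}\big)\Big)^2\bigg]
=\bigO\Big(\frac{rB}{n^2}+\frac{r^{4/3}B^{1/3}}{n}\Big).
\]
In particular, $n=\bigO(\sqrt{rB}/\eps+r^{4/3}B^{1/3}/\eps^2)$ members suffice for accuracy $\eps$.
\end{theorem}

\paragraph{Rotating the Observable}
For the lower bound, we select members from half of the $r$ symbols and ask about a noisy reflection that separates the two halves. Planting a random low-rank state in an eigenspace of a reflection, and hiding the reflection with Gaussian noise, is also the basis of Svetlichnyy's lower bound \cite{Sve}. The step specific to our problem is to rotate the reflection by $R\in\U(r)$ inside the span of the population.

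Let $\varphi(R)$ be the normalized expected answer. Accuracy forces $\varphi$ to have gradient $\Omega(r^{-1/2})$ somewhere, and Laplacian of size $\Omega(r)$ somewhere. (Turning accuracy into a lower bound on a derivative is familiar from fingerprinting arguments \cite{DSSUV}.) A Schur--Weyl calculation bounds the gradient by $\sigma=\bigO((r+n/r)/\sqrt B)$, which recovers the term $\sqrt{rB}$. In the Laplacian, one of the two derivatives can be moved from the observable to the population. Because the measurement does not know $S$, this derivative costs only a factor $\sqrt n$, as it would for single-copy measurements \cite{GM}. The inequality $\sqrt n\,\sigma=\Omega(r)$ gives the other two regimes.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, $\eps\le\eps_0$, and $N=\min\{d,B/\eps^2\}$. Every valid protocol for the subpopulation shadows task has
\[
n=\Omega\big(\min\{N,\ \sqrt{rN}+r^{4/3}N^{1/3}\}\big),
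\]
with an absolute implied constant.
\end{theorem}

\subsection{Discussion and open problems}

Information that arrives after a measurement was studied for state discrimination by Ballester, Wehner, and Winter \cite{BWW}. A recent preprint \cite{Delay} combines it with pure-state estimation. There the late information groups the outcomes of a fixed basis measurement, whereas here it selects systems. Classical shadows for non-identical sources are also treated in \cite{Zam}.

When $d\ge B/\eps^2$, our bounds are tight in all three parameters at both ends of the range. The sample complexity is $\Theta(\sqrt{rB}/\eps)$ if $2\le r\le(B\eps^6)^{1/5}$, and $\Theta(B/\eps^2)$ if $r\ge\sqrt B/\eps$. We do not determine the dependence on $\eps$ in between: the term $r^{4/3}B^{1/3}$ carries $\eps^{-2}$ in Theorem~\ref{thm:upper} and $\eps^{-2/3}$ in Theorem~\ref{thm:lower}. We also count only samples. It would be interesting to implement the compression step with a small circuit, and to allow populations that are only close to a low-dimensional subspace.

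\section{Preliminaries}

We write $\|\cdot\|_\infty$ for the spectral norm and $\|\cdot\|_2$ for the Frobenius norm. Let $\obs(B)$ be the set of Hermitian $d\times d$ matrices with $\|O\|_\infty\le1$ and $\tr(O^2)\le B$. For a one-qudit operator $T$, the operator $T_i$ applies $T$ to qudit $i$. A sum over $A$ always ranges over an orthonormal basis of the Hermitian $r\times r$ matrices. Thus $\sum_AA\otimes A$ is the swap operator, $\sum_AA^2=rI$, and $\sum_AATA=\tr(T)I$.

Following \cite{GLM}, a \emph{population with at most $r$ symbols} is a state
\[
\ket\Psi=U^{\otimes n}\ket e=\ket{\psi_1}\otimes\dots\otimes\ket{\psi_n},
\]
where $U\in\U(d)$ and $e\in[d]^n$ has at most $r$ distinct entries. Both $U$ and $e$ are unknown.

\begin{definition}[Subpopulation Shadows Task]\label{def:task}
A protocol consists of a POVM on $(\C^d)^{\otimes n}$ with classical outcome $z$, and an answer function $\hat\theta(z,S,O)$. It is \emph{valid} if for every population with at most $r$ symbols, every $S\subseteq[n]$, and every $O\in\obs(B)$,
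\[
\Pr_z\bigg[\Big|\hat\theta(z,S,O)-\frac1n\sum_{i\in S}\bra{\psi_i}O\ket{\psi_i}\Big|\le\eps\bigg]\ge\frac9{10}.
\]
The \emph{sample complexity} is the least $n\ge1$ for which a valid protocol exists.
\end{definition}

Any randomness of the protocol is included in $z$. For a continuous POVM, sums over $z$ should be read as integrals.

\subsection{Representation theory}

Let $P_\pi$ be the operator that permutes the qudits according to $\pi$. We use the same symbol in every local dimension, so $P_\pi T^{\otimes n}=T^{\otimes n}P_\pi$ even for rectangular $T$. Let $\tau_{ij}$ swap qudits $i$ and $j$, and define
\[
J_i=\sum_{j\ne i}\tau_{ij},\qquad
Z_x=\sum_{\pi\in \mathrm S_n}x^{\mathrm{cyc}(\pi)}P_\pi,\qquad
Q_x^{i}=x+J_i,\qquad
Q_x^{ij}=(x+J_i)(x+J_j-\tau_{ij}),
\]
where $\mathrm{cyc}(\pi)$ counts cycles. Let $Z_x^{\setminus i}$ and $Z_x^{\setminus ij}$ be the analogues of $Z_x$ for the qudits in $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$.

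Let $\mathcal H_r\subseteq(\C^d)^{\otimes n}$ be the sum of the isotypic components whose partitions have at most $r$ rows. It is invariant under permutations, and its projector is a linear combination of them. It contains the $n$th tensor power of every $r$-dimensional subspace, and hence every population. We need the following standard properties of Jucys--Murphy elements.

\begin{fact}[\cite{Juc,OV}]\label{fact:jm}
\leavevmode
\begin{enumerate}
\item We have $Z_x=Z_x^{\setminus i}Q_x^i=Z_x^{\setminus ij}Q_x^{ij}$. For a fixed ordered pair $(i,j)$, these operators, for all values of $x$, commute with one another and with $J_i$ and $J_j-\tau_{ij}$.
\item If $i\notin T\subseteq[n]$, then $\sum_{j\in T}\tau_{ij}\succeq1-r$ on $\mathcal H_r$ and on $(\C^r)^{\otimes n}$. For $x\ge r$, all the operators in the two factorizations above are positive definite on these spaces.
\item Consider $n+1$ qudits. On the subspace where the first $n$ lie in the $\lambda$-isotypic component, $J_{n+1}\preceq\lambda_1$.
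\end{enumerate}
\end{fact}

\subsection{Random matrices and random purification}

A \emph{Gaussian matrix} has independent standard complex Gaussian entries. If $G$ is a Gaussian matrix with $x$ columns, Wick's theorem gives
\begin{equation}\label{eq:wick}
\E\big[(GG^\dagger)^{\otimes n}\big]=Z_x.
\end{equation}
In particular, $Z_x\succeq0$ for positive integers $x$. When $G$ is $r\times t$ with $t\ge r$, the matrix $H=GG^\dagger$ is \emph{Wishart with $t$ degrees of freedom}. Its density on positive definite matrices is proportional to $\det(H)^{t-r}e^{-\tr H}$.

The lower bound uses the following theorem.

\begin{fact}[Random purification; \cite{TWZ}, {\cite[Theorem 1.1]{PSTW}}]\label{fact:purify}
For all $m$ and $k\le d$, there is a channel that maps $\rho^{\otimes m}$ to $\E[\proj{\phi}^{\otimes m}]$ for every rank-$k$ state $\rho$ on $\C^d$. Here $\ket\phi\in\C^d\otimes\C^k$ is a purification of $\rho$ with a Haar-random unitary applied to its second register.
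\end{fact}

\section{Building subpopulation shadows}

Algorithm~\ref{alg} has an integer parameter $t\ge4r$. This section proves the following bound, from which Theorem~\ref{thm:upper} follows by choosing $t$.

\begin{proposition}\label{prop:mse}
For every population with at most $r$ symbols, every $S\subseteq[n]$, and every $O\in\obs(B)$, the output of Algorithm~\ref{alg} satisfies
\[
\E\bigg[\Big(\sum_{i\in S}\big(\tr(O\hat\rho_i)-\bra{\psi_i}O\ket{\psi_i}\big)\Big)^2\bigg]
=\bigO\Big(rB+nrt+\frac{nr^2B}{t^2}\Big).
\]
\end{proposition}

\begin{algorithm}[ht]
\caption{Algorithm for the Subpopulation Shadows Task}\label{alg}
\begin{algorithmic}[1]
\Require A population $\ket\Psi$ with at most $r$ symbols, and an integer $t\ge4r$.
\State Step 1: Apply the joint compression of Definition~\ref{def:compress}. Obtain $(G,H)$ and a state in $(\C^r)^{\otimes n}$.
\For{$i=1,\dots,n$}
\State Step 2: Measure system $i$ with the uniform POVM on $\C^r$. Obtain a unit vector $\ket{v_i}$.
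\State Set $F_i=GH^{-1/2}\big((r+1)\proj{v_i}-I\big)H^{-1/2}G^\dagger$.
\State Set $\hat\rho_i=F_i+(1-\tr F_i)I/d$.
\EndFor
\State \Return $\hat\rho_1,\dots,\hat\rho_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: Joint compression}

Under the \emph{reference distribution}, $G$ is a $d\times r$ Gaussian matrix and $H$ is an independent $r\times r$ Wishart matrix with $t$ degrees of freedom. We write $\E_0$ for expectation under this distribution.

\begin{definition}[Joint compression]\label{def:compress}
The joint compression is the instrument with Kraus operators
\[
K=K_{G,H}=(H^{1/2}G^\dagger)^{\otimes n}(Z_rZ_t)^{-1/2},
\]
where the inverse is taken on $\mathcal H_r$, together with a failure outcome for $\mathcal H_r^\perp$. On input $\ket\Psi$, the outcome $(G,H)$ has density $\|K\Psi\|^2$ relative to the reference distribution, and the remaining state is $K\ket\Psi/\|K\Psi\|$.
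\end{definition}

Applying \eqref{eq:wick} to $H$ and then to $G$ gives $\E_0[(GHG^\dagger)^{\otimes n}]=Z_tZ_r$. Hence $\E_0[K^\dagger K]$ is the projector onto $\mathcal H_r$. The instrument is therefore valid, and it never fails on a population.

Fix the population. We abbreviate
\[
\ket\eta=(Z_rZ_t)^{-1/2}\ket\Psi,\qquad
\av{T}=\bra\Psi T\ket\Psi,\qquad
\omega(T)=\E_0\bra\Psi K^\dagger TK\ket\Psi .
\]
In the last expression $T$ acts on $(\C^r)^{\otimes n}$ and may depend on $(G,H)$, so $\omega(T)$ is its mean after Step 1.

The outcome $H$ is no longer Wishart, but integration by parts still controls its inverse. We prove the next lemma in Appendix~\ref{app:variance}.

\begin{lemma}\label{lem:wishart}
Let $\ell=\tr H^{-1}$, $L_1=\sum_iH_i^{-1}$, and $L_2=\sum_{i\ne j}H_i^{-1}H_j^{-1}$. Then
\[
\omega(L_1)\le r,\qquad \omega(L_2)\le r^2,\qquad \omega(\ell L_1)\le\frac{2r^2}t,\qquad \omega(\ell^2)\le\frac{4r^2}{t^2}.
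\]
Moreover, for every $i$,
\begin{equation}\label{eq:swapid}
\omega\big(H_i^{-1}(J_i+t-r)H_i^{-1}\big)=\omega(H_i^{-1}).
\end{equation}
\end{lemma}

The following nonnegative numbers will measure how much Step 1 disturbs the members:
\[
\beta_i=\av{(t+J_i)^{-1}},\qquad \beta_{ij}=\av{(t+J_j-\tau_{ij})^{-1}}.
\]
By \eqref{eq:wick} and Fact~\ref{fact:jm}, $\omega(H_i^{-1})=\bra\eta Z_t^{\setminus i}Z_r\ket\eta=\beta_i$. Also, $\beta_{ij}$ is the number $\beta_j$ for the population with member $i$ deleted. Lemma~\ref{lem:wishart}, applied to both populations, gives
\begin{equation}\label{eq:beta}
\sum_i\beta_i\le r\qquad\text{and}\qquad\sum_{j\ne i}\beta_{ij}\le r\quad\text{for every }i.
\end{equation}

\subsection{Step 2: Single-copy shadows in dimension \texorpdfstring{$r$}{r}}

Each $\hat\rho_i$ has trace one, so adding a multiple of $I$ to $O$ does not change the error. Replacing $O$ by $(O-\tr(O)I/d)/2\in\obs(B)$ changes the squared error by a factor of $4$. We therefore assume for the rest of this section that $\tr O=0$. Put
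\[
o_i=\bra{\psi_i}O\ket{\psi_i},\qquad X=G^\dagger OG,\qquad Y=H^{-1/2}XH^{-1/2}.
\]
The estimate for member $i$ is then
\[
\hat y_i=\tr(O\hat\rho_i)=(r+1)\bra{v_i}Y\ket{v_i}-\tr Y.
\]
This is the usual shadow estimator of $Y$ for the uniform POVM $\{r\proj v\,dv\}$. On every input state it is unbiased and has variance at most $3\tr(Y^2)$ \cite{HKP}. Different systems are measured by different tensor factors of a product POVM, so
\begin{equation}\label{eq:moments}
\E[\hat y_i]=\omega(Y_i),\qquad
\E[\hat y_i\hat y_j]=\omega(Y_iY_j)\quad(i\ne j),\qquad
\E[\hat y_i^2]\le4\,\omega(\tr Y^2).
\end{equation}

To evaluate these moments we need two Gaussian calculations. Both are proved in Appendix~\ref{app:variance}.

\begin{lemma}\label{lem:gauss}
For $i\ne j$, let $W=Q_r^i\,(O^2)_i\,Z_r^{\setminus i}Q_r^i$. Then
\begin{align*}
\E_0\big[G^{\otimes n}X_iG^{\dagger\otimes n}\big]&=Q_r^i\,O_i\,Z_r^{\setminus i}Q_r^i,\\
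\E_0\big[G^{\otimes n}X_iX_jG^{\dagger\otimes n}\big]&=Q_r^{ij}\,O_iO_j\,Z_r^{\setminus ij}Q_r^{ij}+\big(W\tau_{ij}+\tau_{ij}W\big)+\tr(O^2)\,\tau_{ij}Z_r.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:frob}
We have $\omega(\tr Y^2)\le4r^2B/t^2+2r^2$.
\end{lemma}

\subsection{Expected value of the estimator}

On $\mathcal H_r$, define the contractions
\[
D_i=\big(Q_r^i(Q_t^i)^{-1}\big)^{1/2},\qquad D_{ij}=\big(Q_r^{ij}(Q_t^{ij})^{-1}\big)^{1/2}.
\]
The next lemma says that the estimator sees the observable through these contractions, and that they have little effect on a typical member.

\begin{lemma}\label{lem:mean}
We have $\E[\hat y_i]=\av{D_iO_iD_i}$. Furthermore, for $i\ne j$,
\[
|\av{D_iO_iD_i}-o_i|\le3t\beta_i,\qquad
|\av{D_{ij}O_iO_jD_{ij}}-o_io_j|\le5t(\beta_i+\beta_{ij}).
\]
\end{lemma}

\begin{proof}
In $K^\dagger Y_iK$, the powers of $H$ cancel on system $i$. Averaging the remaining copies of $H$ gives $Z_t^{\setminus i}$. By Lemma~\ref{lem:gauss},
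\[
\omega(Y_i)=\bra\eta Z_t^{\setminus i}Q_r^iO_iZ_r^{\setminus i}Q_r^i\ket\eta=\bra\eta C\,O_i\,C\ket\eta,
\qquad C=(Z_r^{\setminus i}Z_t^{\setminus i})^{1/2}Q_r^i,
\]
since $Z_r^{\setminus i}$ and $Z_t^{\setminus i}$ commute with $O_i$ and $Q_r^i$. Fact~\ref{fact:jm} gives $C\ket\eta=D_i\ket\Psi$, which proves the first claim.

Now let $(D,T)$ be either $(D_i,O_i)$ or $(D_{ij},O_iO_j)$. Let $\bar D$ equal $I-D$ on $\mathcal H_r$ and zero on $\mathcal H_r^\perp$. It is a linear combination of permutations, and $0\preceq\bar D\preceq I$. Therefore
\begin{equation}\label{eq:bias}
|\av{DTD}-\av T|\le2|\av{\bar DT}|+\av{\bar D}.
\end{equation}
The vector $\bar D\ket\Psi$ lies in the weight subspace spanned by the rearrangements of $\ket\Psi$. Any two members are equal or orthogonal, so the projection of $O_i\ket\Psi$ onto that subspace is $o_i\ket\Psi$. Likewise, the projection of $O_iO_j\ket\Psi$ is $o_io_j\ket\Psi+a\,\tau_{ij}\ket\Psi$, where $a=|\bra{\psi_i}O\ket{\psi_j}|^2$ if $e_i\ne e_j$ and $a=0$ otherwise.

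The operator $D_{ij}^2=Z_rZ_t^{\setminus ij}(Z_tZ_r^{\setminus ij})^{-1}$ commutes with $\tau_{ij}$, so in the second case $|\av{\bar D\tau_{ij}}|\le\av{\bar D}$. Thus \eqref{eq:bias} is at most $3\av{\bar D}$ in the first case and $5\av{\bar D}$ in the second.

Finally, $\bar D\preceq I-D^2$ on $\mathcal H_r$. We have $1-\frac{r+x}{t+x}\le\frac t{t+x}$ for $x>-r$, and $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$. Applying these to the commuting operators $J_i$ and $J_j-\tau_{ij}$ bounds $\av{\bar D}$ by $t\beta_i$ in the first case and by $t(\beta_i+\beta_{ij})$ in the second.
\end{proof}

\subsection{Correlations between members}

All the shadows share the matrices $G$ and $H$, so their errors are correlated. Although there are up to $n^2$ pairs, the part of their total correlation that grows with $B$ is at most $rB$.

\begin{lemma}\label{lem:cross}
For every $S\subseteq[n]$,
\[
\sum_{i,j\in S,\ i\ne j}\E\big[(\hat y_i-o_i)(\hat y_j-o_j)\big]\le rB+18nrt.
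\]
\end{lemma}

\begin{proof}
Averaging over $H$ gives
\[
\omega(Y_iY_j)=\bra\eta Z_t^{\setminus ij}\,\E_0\big[G^{\otimes n}X_iX_jG^{\dagger\otimes n}\big]\ket\eta.
\]
We treat the three terms of Lemma~\ref{lem:gauss} in turn.

\paragraph{First term}
As in the proof of Lemma~\ref{lem:mean}, this term equals $\av{D_{ij}O_iO_jD_{ij}}$. By that lemma and \eqref{eq:beta}, its deviations from $o_io_j$ sum to at most $10nrt$.

\paragraph{Second term}
Put $C_{ij}=(Z_t^{\setminus ij}Z_r^{\setminus i})^{1/2}Q_r^i$, so that $\tau_{ij}C_{ij}\tau_{ij}=C_{ji}$. The term equals
\[
2\,\mathrm{Re}\,\bra\eta C_{ij}(O^2)_iC_{ij}\tau_{ij}\ket\eta\le\|C_{ij}\eta\|^2+\|C_{ji}\eta\|^2.
\]
By Fact~\ref{fact:jm}, $\|C_{ij}\eta\|^2=\av{Q_r^i(Q_t^{ij})^{-1}}\le\beta_{ij}$. These terms therefore sum to at most $2nr$.

\paragraph{Third term}
This term is
\[
\tr(O^2)\bra\eta Z_t^{\setminus ij}\tau_{ij}Z_r\ket\eta
=\tr(O^2)\,\omega(\tau_{ij}H_i^{-1}H_j^{-1})
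=\tr(O^2)\,\omega(H_i^{-1}\tau_{ij}H_i^{-1}).
\]
Fix $i\in S$. Fact~\ref{fact:jm}, applied to $T=[n]\setminus S$, shows that on $(\C^r)^{\otimes n}$,
\[
\sum_{j\in S\setminus\{i\}}\tau_{ij}\preceq J_i+r-1\preceq J_i+t-r.
\]
By \eqref{eq:swapid}, the sum over $j$ is at most $B\,\omega(H_i^{-1})$. The sum over $i$ is then at most $B\,\omega(L_1)\le rB$.

\medskip
It remains to account for the means. We have
\[
\E[(\hat y_i-o_i)(\hat y_j-o_j)]=\big(\omega(Y_iY_j)-o_io_j\big)-o_j\big(\E\hat y_i-o_i\big)-o_i\big(\E\hat y_j-o_j\big).
\]
By Lemma~\ref{lem:mean} and \eqref{eq:beta}, the last two terms contribute at most $6nrt$ in total. Adding the four contributions proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:moments} and Lemma~\ref{lem:frob},
\[
\E[(\hat y_i-o_i)^2]\le2\,\E[\hat y_i^2]+2=\bigO(r^2B/t^2+r^2).
\]
Since $r^2\le rt$, summing over $i\in S$ and adding Lemma~\ref{lem:cross} proves Proposition~\ref{prop:mse}.

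Now take $t=4\lceil(rB)^{1/3}\rceil$, which is at least $4r$ because $r^2\le B$. Then $rt$ and $r^2B/t^2$ are both $\bigO(r^{4/3}B^{1/3})$. Dividing by $n^2$ gives the error bound in Theorem~\ref{thm:upper}, and Markov's inequality gives the bound on $n$.\qed

\begin{note}[Non-orthogonal and mixed members]\label{note:mixed}
Suppose the members are arbitrary pure states whose span has dimension at most $r$. Orthogonality was used only to bound $|\av{DTD}-\av T|$ in Lemma~\ref{lem:mean}. In general this quantity is at most $2\|\bar D\Psi\|\le2\av{\bar D}^{1/2}$. By \eqref{eq:beta} and Cauchy--Schwarz, the mean squared error in Theorem~\ref{thm:upper} grows by $\bigO(\sqrt{rt/n})$.

A mixed member is a random eigenvector of its density matrix. These choices are independent, so they add a further $\bigO(1/n)$. At constant accuracy the required $n$ has the same order as before, and the lower bound applies a fortiori.
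\end{note}

\begin{note}[Many queries]\label{note:many}
Let $m\ge20/\eps^2$ be large enough for the protocol to be valid. Draw $g$ disjoint random groups of $m$ members, run the protocol on each, and report the median answer.

Fix a query. If $\lceil g/10\rceil$ groups have a target value more than $\eps$ above that of the population, then so does their union. Hoeffding's inequality for sampling without replacement bounds the probability of this by $2^ge^{-\eps^2gm/20}$, and the same holds for deviations below. Given the groups, the runs are independent, so at most $g/4$ of them fail except with probability $e^{-\Omega(g)}$. The median then has error at most $2\eps$. Taking $g=\bigO(\log M)$ handles $M\ge2$ queries fixed independently of the outcomes.
\end{note}

\section{Lower bound}

Fix a valid protocol with POVM $\{E_z\}$. Set $\eps_0=1/6400$ and $\kappa=1600\eps$, so that $4\kappa\le1$. We may assume that $N$ exceeds a large absolute constant, since otherwise Theorem~\ref{thm:lower} is trivial. By restricting to a subspace and using fewer symbols, we may also assume that
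\[
d\text{ is even},\qquad 16\kappa^2d\le B,\qquad d=\Theta(N),\qquad r=2k\le d.
\]
These changes affect the claimed bound only by a constant factor.

\subsection{The hard instance}

Let $\Lambda=\mathrm{diag}(I_k,-I_k)$, and extend it to a traceless $d\times d$ diagonal matrix $\bar\Lambda$ with diagonal entries $\pm1$. For $U\in\U(d)$, define the reflection $\Sigma_U=U\bar\Lambda U^\dagger$. We let $r\times r$ matrices act on the first $r$ coordinates of $\C^d$, extending unitaries by the identity and their generators by zero.

For each $R\in\U(r)$, consider the following random instance.
\begin{enumerate}
\item Draw $V\in\U(d)$ from the Haar measure and $e\in[r]^n$ uniformly. The population is $V^{\otimes n}\ket e$.
\item Draw independent fair bits $\xi_1,\dots,\xi_n$, and set $S=\{i:e_i\le k\text{ and }\xi_i=1\}$.
\item Set $O=\kappa(\Sigma_{VR}+\Xi)$. Here $\sqrt d\,\Xi$ is an independent standard Gaussian vector in the space of Hermitian $d\times d$ matrices with the Frobenius inner product.
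\end{enumerate}
The noise $\Xi$ is a GUE matrix whose norm tends to $2$ in probability. Hence $\|O\|_\infty\le4\kappa$, and so $O\in\obs(B)$, with probability $1-o(1)$ as $d\to\infty$.

Define $f(z,S,T)=0$ if $S=\emptyset$ or $\kappa T\notin\obs(B)$. Otherwise, let $f(z,S,T)$ be the point of $[-1,1]$ nearest to $n\hat\theta(z,S,\kappa T)/(\kappa|S|)$. Put
\[
\varphi(R)=\E f(z,S,\Sigma_{VR}+\Xi),\qquad
c(R)=\frac1r\tr(\Lambda R\Lambda R^\dagger),\qquad
q=\Pr[S\ne\emptyset]\ge\frac14.
\]

\begin{lemma}\label{lem:accuracy}
For every $R\in\U(r)$, we have $|\varphi(R)/q-c(R)|\le1/4$.
\end{lemma}

\begin{proof}
Condition on $S\ne\emptyset$, and let $\rho_S=|S|^{-1}\sum_{i\in S}\proj{\psi_i}$. Given $S$, the symbols of its members are uniform in $[k]$. So $u=\tr(\Sigma_{VR}\rho_S)$ lies in $[-1,1]$ and has mean $c(R)$.

If $O\in\obs(B)$ and the protocol succeeds, then
\[
|f-u|\le\frac{n\eps}{\kappa|S|}+|\tr(\Xi\rho_S)|.
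\]
In all cases $|f-u|\le2$. Given $\rho_S$, the variable $\tr(\Xi\rho_S)$ is a centered Gaussian of variance at most $1/d$.

Before conditioning, $|S|$ is binomial with parameters $n$ and $1/4$, so $\E[1/(|S|+1)]\le4/(n+1)$. This gives $\E[n/|S|\mid S\ne\emptyset]\le8/q\le32$. Altogether,
\[
|\varphi(R)/q-c(R)|\le2\Big(\frac1{10}+o(1)\Big)+\frac{32}{1600}+\frac1{\sqrt d}\le\frac14.\qedhere
\]
\end{proof}

We now differentiate $\varphi$. Let $\tilde f(z,S,T)=\E_\Xi f(z,S,T+\Xi)$. This function is smooth in $T$, and its derivatives of each order are uniformly bounded. The coordinates of its gradient are $\sqrt d$ times the correlations of $f$ with independent standard Gaussians. Bessel's inequality therefore gives
\begin{equation}\label{eq:grad}
\|\nabla_T\tilde f\|_2^2\le d.
\end{equation}

Write $\partial_A\varphi(R)=\frac d{ds}\varphi(e^{\im sA}R)|_{s=0}$ and $\Delta=\sum_A\partial_A^2$. Let $p_V(z,S)$ be the law of $(z,S)$ given $V$, and define
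\[
\gamma_A=\frac d{ds}\tilde f\big(z,S,\Sigma_{Ve^{\im sA}R}\big)\Big|_{s=0},\qquad
\dot p_A=\frac d{ds}\,p_{Ve^{\im sA}}(z,S)\Big|_{s=0}.
\]
By invariance of the Haar measure,
\[
\varphi\big(e^{\im(s+s')A}R\big)=\E_V\sum_{z,S}p_{Ve^{-\im s'A}}(z,S)\,\tilde f\big(z,S,\Sigma_{Ve^{\im sA}R}\big).
\]
Differentiating in $s$, and then in $s'$, gives
\begin{equation}\label{eq:derivs}
\partial_A\varphi=\E[\gamma_A],\qquad
\Delta\varphi=-\E_V\sum_A\sum_{z,S}\dot p_A\,\gamma_A.
\end{equation}
The next two subsections bound the two factors in the second formula.

\subsection{Sensitivity to the observable}

We use a bound on how well a measurement can locate a random subspace. Related posterior estimates appear in \cite{Sve}. We prove the form we need in Appendix~\ref{app:posterior}. Recall that \emph{weak Schur sampling} is the projective measurement onto the isotypic components.

\begin{lemma}\label{lem:posterior}
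Let $P$ be a Haar-random rank-$k$ projector on $\C^m$. Apply weak Schur sampling to $(P/k)^{\otimes n}$, with outcome $\lambda$, followed by any measurement, with outcome $y$. Then
\[
\E[P\mid\lambda,y]\preceq\frac{k+\lambda_1}m\,I.
\]
The partition $\lambda$ is independent of $P$, and $\E[\lambda_1]=\bigO(k+n/k)$.
\end{lemma}

\begin{lemma}\label{lem:query}
There is an absolute constant $C$ such that for every $R\in\U(r)$,
\[
\Big(\E\sum_A\gamma_A^2\Big)^{1/2}\le\sigma:=\frac{C\,(r+n/r)}{\sqrt d}.
\]
\end{lemma}

\begin{proof}
Let $U=VR$, which is Haar-random, and put $\Sigma=\Sigma_U$ and $\Gamma=\nabla_T\tilde f(z,S,\Sigma)$. Let $P_+$ project onto the span of the first $k$ columns of $U$, and $P_-$ onto the span of the next $k$. If $\Gamma'$ is the upper left $r\times r$ block of $V^\dagger\Gamma V$, then $\gamma_A=\im\tr(A\,[R\Lambda R^\dagger,\Gamma'])$. Hence
\begin{equation}\label{eq:offdiag}
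\sum_A\gamma_A^2=\big\|[R\Lambda R^\dagger,\Gamma']\big\|_2^2=8\tr(P_+\Gamma P_-\Gamma).
\end{equation}
Condition on $\Sigma$. Then $P_+$ and $P_-$ are independent Haar-random rank-$k$ projectors inside its two eigenspaces, each of which has dimension $d/2$.

We claim that, given $P_+$ and $P_-$, the matrix $\Gamma$ is distributed as the outcome of a measurement on
\begin{equation}\label{eq:copies}
(P_+/k)^{\otimes n}\otimes(P_-/k)^{\otimes n},
\end{equation}
where the measurement depends only on $R$ and $\Sigma$. Consider
\[
\ket\Upsilon=\frac1{\sqrt r}\sum_{a\le r}U\ket a\otimes\ket a=\frac{\ket{\Upsilon_+}+\ket{\Upsilon_-}}{\sqrt2},
\]
where $\ket{\Upsilon_+}$ and $\ket{\Upsilon_-}$ are the normalized parts with $a\le k$ and $a>k$. Measuring the second register in the basis $\{R^{\mathsf T}\ket b\}$ gives a uniform $b\in[r]$ and leaves $V\ket b$ in the first. So from $\ket\Upsilon^{\otimes n}$ we can generate the population together with $e$, and from these $(z,S)$ and $\Gamma$.

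Given $P_\pm$, the vectors $\ket{\Upsilon_\pm}$ are independent random purifications of $P_\pm/k$, with independent uniform phases. The phases remove all coherence between different numbers of factors $\ket{\Upsilon_+}$ in $\ket\Upsilon^{\otimes n}$. Thus the conditional average of $\proj\Upsilon^{\otimes n}$ can be prepared from \eqref{eq:copies} in three steps:
\begin{enumerate}
\item Draw $n_+$ from the binomial distribution with parameters $n$ and $1/2$.
\item Use Fact~\ref{fact:purify} to obtain $\ket{\Upsilon_+}^{\otimes n_+}\otimes\ket{\Upsilon_-}^{\otimes(n-n_+)}$.
\item Form the uniform superposition of all interleavings of the two lists.
\end{enumerate}
The last step is an isometry, because the second registers of the two lists lie in fixed orthogonal subspaces. This proves the claim.

Both factors in \eqref{eq:copies} commute with the isotypic projectors. We may therefore begin the measurement with weak Schur sampling on each factor, obtaining independent partitions $\lambda^\pm$. Put $\alpha_\pm=2(k+\lambda_1^\pm)/d$.

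Once we condition on $P_-$ and $\lambda^-$, the second factor is a fixed ancilla. Lemma~\ref{lem:posterior} then gives $\E[P_+\mid\Sigma,P_-,\lambda^+,\lambda^-,\Gamma]\preceq\alpha_+I$, and the same holds with the signs exchanged. Since $\Gamma P_-\Gamma$ and $\Gamma^2$ are positive semidefinite,
\[
\E\tr(P_+\Gamma P_-\Gamma)\le\E\big[\alpha_+\tr(P_-\Gamma^2)\big]\le\E\big[\alpha_+\alpha_-\tr(\Gamma^2)\big]\le d\,\E[\alpha_+]\,\E[\alpha_-].
\]
The last step uses \eqref{eq:grad}. The right side is $\bigO((k+n/k)^2/d)$, and \eqref{eq:offdiag} completes the proof.
\end{proof}

\subsection{Sensitivity to the selection}

The next lemma is where we use the fact that $S$ is revealed late. Rotating the population inside its span leaves the distribution of $z$ unchanged. It affects only the correlation between $z$ and $S$, and the bits $\xi_i$ let us separate the contributions of different members.

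\begin{lemma}\label{lem:select}
Fix $V$. For any bounded real functions $u_A(z,S)$,
\[
\Big|\sum_A\sum_{z,S}\dot p_A\,u_A\Big|\le\sqrt n\,\Big(\sum_{z,S}p_V\sum_Au_A^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $b_i=1$ if $e_i\le k$ and $b_i=0$ otherwise, so that $S=\{i:b_i=\xi_i=1\}$. Let $\Pi_1$ and $\Pi_0$ project onto the spans of the first $k$ and the next $k$ columns of $V$. The pair $(z,b)$ is independent of $\xi$, and its law is
\[
p(z,b)=r^{-n}\tr\big(E_z\,\Pi_{b_1}\otimes\dots\otimes\Pi_{b_n}\big).
\]
In direction $A$, the derivatives of the two projectors are $\dot\Pi_1=-\dot\Pi_0=\im[VAV^\dagger,\Pi_1]$.

Regard $u=(u_A)_A$ as a vector, and define
\[
\bar u(z,b)=\E_\xi[u(z,S)],\qquad \hat u_i(z,b)=\E_\xi[(2\xi_i-1)\,u(z,S)].
\]
Bessel's inequality in $\xi$ gives $\sum_i\|\hat u_i(z,b)\|^2\le\E_\xi\|u(z,S)\|^2$. Write $b^{i\to x}$ for $b$ with its $i$th bit set to $x$. Setting $b_i=0$ has the same effect on $S$ as setting $\xi_i=0$, so
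\begin{equation}\label{eq:erase}
\bar u(z,b^{i\to1})-\bar u(z,b^{i\to0})=\hat u_i(z,b^{i\to1}).
\end{equation}

Fix $i$, $z$, and the remaining bits $b_{-i}$. Tracing out the other qudits gives an operator $W\succeq0$ on $\C^d$ such that $p_x:=p(z,b^{i\to x})=\tr(W\Pi_x)$. Differentiating only the $i$th tensor factor in direction $A$ changes $p_1$ at rate $w_A=\tr(W\dot\Pi_1)$, and $p_0$ at rate $-w_A$. The entries of a positive semidefinite matrix satisfy $|W_{aa'}|^2\le W_{aa}W_{a'a'}$, so
\[
\sum_Aw_A^2=2\|\Pi_1W\Pi_0\|_2^2\le2p_0p_1.
\]
By the product rule, \eqref{eq:erase}, and Cauchy--Schwarz,
\begin{align*}
\Big|\sum_A\sum_{z,S}\dot p_Au_A\Big|
&\le\sum_{i,z,b_{-i}}\sqrt{2p_0p_1}\;\|\hat u_i(z,b^{i\to1})\|\\
&\le\Big(\sum_{i,z,b_{-i}}2p_0\Big)^{1/2}\Big(\sum_{z,b}p(z,b)\sum_i\|\hat u_i(z,b)\|^2\Big)^{1/2}.
\end{align*}
The first factor is $\sqrt n$, since $\Pr[b_i=0]=1/2$. The Bessel bound above controls the second.
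\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:main}}

Apply Lemma~\ref{lem:select} with $u_A=\gamma_A$ and average over $V$. Together with \eqref{eq:derivs} and Lemma~\ref{lem:query}, this shows that everywhere on $\U(r)$,
\begin{equation}\label{eq:upperderivs}
\Big(\sum_A(\partial_A\varphi)^2\Big)^{1/2}\le\sigma,\qquad|\Delta\varphi|\le\sqrt n\,\sigma.
\end{equation}

\paragraph{Second derivative}
Every traceless $T$ satisfies $\sum_A[A,[A,T]]=2rT$, so $\Delta c=-2rc$. Let $R_*$ maximize $\varphi/q-c/4$ on the compact group $\U(r)$. By Lemma~\ref{lem:accuracy}, this function is at least $1/2$ at the identity, and at most $\frac34c(R_*)+\frac14$ at $R_*$. Hence $c(R_*)\ge1/3$.

The Laplacian of a smooth function is nonpositive at a maximum, so
\[
\Delta\varphi(R_*)\le\frac q4\,\Delta c(R_*)\le-\frac r{24}.
\]
By \eqref{eq:upperderivs}, $\sqrt n\,(1+n/r^2)=\Omega(\sqrt d)$. That is,
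\begin{equation}\label{eq:second}
n=\Omega\big(\min\{d,\ r^{4/3}d^{1/3}\}\big).
\end{equation}
If $r\ge d^{1/5}$, then $r^{4/3}d^{1/3}\ge\sqrt{rd}$, and \eqref{eq:second} is the desired bound.

\paragraph{First derivative}
Suppose $r<d^{1/5}$. Let $A_0=\left(\begin{smallmatrix}0&I_k\\I_k&0\end{smallmatrix}\right)$, which has $\|A_0\|_2=\sqrt r$. As $s$ runs from $0$ to $\pi/2$, the value $c(e^{\im sA_0})$ moves from $1$ to $-1$. By Lemma~\ref{lem:accuracy}, $\varphi$ changes by at least $3q/2\ge3/8$ along this path. By \eqref{eq:upperderivs}, it changes by at most $\frac\pi2\sqrt r\,\sigma$. Therefore
\[
r^{3/2}+n/\sqrt r=\Omega(\sqrt d).
\]
Since $r^{3/2}<d^{3/10}$ and $d$ is large, we get $n=\Omega(\sqrt{rd})$, which is the dominant term in this range. As $d=\Theta(N)$, Theorem~\ref{thm:lower} follows.

\medskip
For Theorem~\ref{thm:main}, return to the original parameters. When $\eps$ is fixed and $B\le d$, we have $N=\Theta(B)$, so Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} matches it when $r^2\le B$. When $r^2>B$, independent single-copy shadows \cite{HKP} give an unbiased estimate with variance at most $3B/n$, which matches it as well.\qed

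\appendix

\section{Omitted proofs for the moment computations}\label{app:variance}

\begin{proof}[Proof of Lemma~\ref{lem:wishart}]
Let $w$ be a polynomial in the entries of $H$, possibly multiplied by $\ell$. Since $t-r\ge2$, the function $w\det(H)^{t-r}$ is a polynomial that vanishes on the boundary of the positive cone. Write $\nabla_Tw$ for the derivative of $w$ in a Hermitian direction $T$. Integration by parts gives the complex form of the Stein--Haff identity \cite{Haff}:
\begin{equation}\label{eq:stein}
\E_0[\nabla_Tw]=\E_0\Big[w\,\tr\big(T(I-(t-r)H^{-1})\big)\Big].
\end{equation}

Put $\ket\phi=G^{\dagger\otimes n}\ket\eta$ and $w=\bra\phi H^{\otimes n}\ket\phi=\|K\Psi\|^2$. Then
\[
\nabla_Iw=\av{K^\dagger L_1K},\qquad\nabla_I^2w=\av{K^\dagger L_2K},\qquad\nabla_I\ell=-\tr H^{-2}.
\]
Applying \eqref{eq:stein} with $T=I$ to $w$, to $\nabla_Iw$, and to $\ell w$ gives
\begin{align*}
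\omega(L_1)+(t-r)\,\omega(\ell)&=r,\\
\omega(L_2)+(t-r)\,\omega(\ell L_1)&=r\,\omega(L_1),\\
\omega(\ell L_1)+(t-r)\,\omega(\ell^2)-\omega(\tr H^{-2})&=r\,\omega(\ell).
\end{align*}
Every argument of $\omega$ here is positive semidefinite. Also $\tr H^{-2}\le\ell^2$ and $t-r-1\ge t/2$. The four inequalities follow.

For \eqref{eq:swapid}, let $w_A=\bra\phi A_i\prod_{j\ne i}H_j\ket\phi$. Apply \eqref{eq:stein} to $w_A$ in direction $A$, and sum over $A$. Since $\sum_AA_iA_j=\tau_{ij}$, the left side becomes
\[
\sum_{j\ne i}\omega(\tau_{ij}H_i^{-1}H_j^{-1})=\omega(H_i^{-1}J_iH_i^{-1}).
\]
The right side becomes $\omega(H_i^{-1})-(t-r)\,\omega(H_i^{-2})$. Rearranging proves the identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By Wick's theorem, each expectation is a sum over the pairings of the factors $G$ with the factors $G^\dagger$. Call a factor \emph{inner} if it belongs to $X_i$ or $X_j$, and \emph{outer} otherwise. Pairing the two factors of a single $X$ contributes $\tr O=0$.

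Consider pairing an inner $G^\dagger$ on qudit $i$ with the outer $G$ on qudit $l$. If $l=i$, this replaces $GG^\dagger$ by $rI$. If $l\ne i$, it replaces $(GG^\dagger)\otimes G$ on qudits $i$ and $l$ by
\[
\sum_{a\in[r],\,x\in[d]}G\ket a\!\bra x\otimes\ket x\!\bra a=\tau_{il}\,(I\otimes G).
\]
Summing over $l$ therefore deletes the outer $G$ on qudit $i$ and multiplies on the left by $r+J_i=Q_r^i$. Repeating this on qudit $j$, where $l=i$ is no longer available, gives the total factor $Q_r^{ij}$. The inner factors $G$ produce the adjoint expressions on the right. By \eqref{eq:wick}, the remaining outer factors average to $Z_r^{\setminus i}$ or $Z_r^{\setminus ij}$. This proves the first identity and gives the first term of the second.

In all other pairings, $X_i$ is joined to $X_j$. Let $g_1,\dots,g_r$ be the columns of $G$, so that
\[
X\otimes X=\sum_{a,b,a',b'}(g_a^\dagger Og_b)(g_{a'}^\dagger Og_{b'})\;\ket a\!\bra b\otimes\ket{a'}\!\bra{b'}.
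\]
Pairing $g_b$ with $g_{a'}^\dagger$ turns $X_iX_j$ into $(G^\dagger O^2G)_i\,\tau_{ij}$. If the two remaining inner factors are paired with outer ones, the previous paragraph gives $W\tau_{ij}$. Pairing $g_{b'}$ with $g_a^\dagger$ instead gives $\tau_{ij}W$. Making both inner pairings gives $\tr(O^2)\tau_{ij}$, and the outer factors then average to $Z_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frob}]
Fix $H$. The reference law of $G$ is invariant under right multiplication by unitaries, so we may assume that $H=\mathrm{diag}(h_1,\dots,h_r)$. For $x\in[r]^n$, put $\Phi_x=\bigotimes_lg_{x_l}g_{x_l}^\dagger$. Then
\[
\tr Y^2=\sum_{a,b}\frac{|g_a^\dagger Og_b|^2}{h_ah_b},\qquad
|\bra xK\ket\Psi|^2=\Big(\prod_lh_{x_l}\Big)\bra\eta\Phi_x\ket\eta.
\]
Let $I_a=\{l:x_l=a\}$ and $n_a=|I_a|$. By \eqref{eq:wick}, $\E_0[\Phi_x]$ is the sum of the permutations that preserve every $I_a$. This is a multiple of a row symmetric projector, and the following computation parallels the one in \cite{GLM}. Sorting the Wick pairings by the number of pairs inside $|g_a^\dagger Og_b|^2$, and using $\tr O=0$, we get
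\[
\E_0\big[|g_a^\dagger Og_b|^2\,\Phi_x\big]
=\Big(\tr(O^2)+\sum_{l\in I_a}(O^2)_l+\sum_{l\in I_b}(O^2)_l+\sum_{\substack{l\in I_a,\ l'\in I_b\\ l\ne l'}}O_lO_{l'}\tau_{ll'}\Big)\E_0[\Phi_x].
\]
The operator in parentheses commutes with $\E_0[\Phi_x]\succeq0$. Its norm is at most $B+n_a+n_b+n_a(n_b-\delta_{ab})$. Moreover,
\[
\sum_{a,b}\frac{B+n_a+n_b+n_a(n_b-\delta_{ab})}{h_ah_b}=\bra x\big(B\ell^2+2\ell L_1+L_2\big)\ket x.
\]
The operators $L_1$ and $L_2$ are diagonal in the basis $\{\ket x\}$. Summing over $x$ and averaging over $H$ therefore gives
\[
\omega(\tr Y^2)\le B\,\omega(\ell^2)+2\,\omega(\ell L_1)+\omega(L_2)\le\frac{4r^2B}{t^2}+\frac{4r^2}t+r^2,
\]
by Lemma~\ref{lem:wishart}. The claim follows because $t\ge4$.
\end{proof}

\section{Locating a random subspace}\label{app:posterior}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Let $G$ be an $m\times m$ Gaussian matrix independent of $P$. Then $GPG^\dagger$ is distributed as $G'G'^\dagger$ for an $m\times k$ Gaussian matrix $G'$. By Schur--Weyl duality, $\E[P^{\otimes n}]$ is a linear combination of permutations, so it commutes with $G^{\otimes n}$. Equation~\eqref{eq:wick} now gives $\E[P^{\otimes n}]\,Z_m=Z_k$. Comparing this identity for $n$ and for $n+1$ qudits, and using Fact~\ref{fact:jm}, we find
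\[
\E[P^{\otimes(n+1)}]=\big(\E[P^{\otimes n}]\otimes I\big)\,(k+J_{n+1})(m+J_{n+1})^{-1}.
\]

Restrict the first $n$ qudits to the $\lambda$-isotypic component. There $\E[P^{\otimes n}]$ is a nonnegative scalar, and $1-m\preceq J_{n+1}\preceq\lambda_1$. The function $(k+x)/(m+x)$ is nondecreasing for $x>-m$. On this subspace we therefore have
\[
\E[P^{\otimes n}\otimes P]\preceq\frac{k+\lambda_1}m\,\E[P^{\otimes n}]\otimes I.
\]
The POVM element $E_{\lambda,y}$ is supported on the $\lambda$-isotypic component. Taking the trace against $E_{\lambda,y}\otimes\proj v$ for an arbitrary vector $\ket v$, and applying Bayes' rule, proves the first claim.

The law of $\lambda$ depends only on the spectrum of $P/k$, so $\lambda$ is independent of $P$. Its first row is distributed as the length of the longest weakly increasing subsequence of a uniform word in $[k]^n$ (see \cite[Section 2]{OW}). A union bound gives
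\[
\Pr[\lambda_1\ge s]\le\binom ns\binom{s+k-1}sk^{-s}\le\Big(\frac{e^2n(s+k)}{ks^2}\Big)^s.
\]
For $s\ge30(k+n/k)$ we have $n/(ks)\le1/30$ and $n/s^2\le1/3600$, so the right side is at most $2^{-s}$. Summing over $s$ gives $\E[\lambda_1]=\bigO(k+n/k)$.
\end{proof}

\end{document}
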